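# The Time Exponent of Mean-Field Sampling in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a cooperative system with one global agent and $n$ local agents, each with $d$ states and action set $\mathcal A_l$. Anand, Karmarkar and Qu state an optimality gap of $\tilde O(1/\sqrt k)$ in time $\tilde O(k^{3.5+2d|\mathcal A_l|})$, by subsampling $k$ agents. We determine how far this exponent can be lowered. Under the Strong Exponential Time Hypothesis (SETH), reaching gap $\epsilon$ takes time $\min\{n,\epsilon^{-1/2}\}^{d-1-o(1)}$. This holds for every $d\ge2$ and every discount factor, even with a known model and no local actions. We give a matching algorithm for gap $O(1/\sqrt k)$, so the optimal exponent of $k$ for planning is exactly $(d-1)/4$. At gap $n^{-2}$, the lower bound matches the size of the whole mean-field state space.

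## 1 Introduction

Symmetry makes large cooperative systems tractable. When $n$ local agents are interchangeable and each has $d$ states, only the number of agents in each state matters. Mean-field multi-agent reinforcement learning (MARL) therefore works with $\Theta(n^{d-1})$ count vectors in place of $d^n$ joint states.

Anand, Karmarkar and Qu [1], building on [2], reduce the cost further. Their algorithm SUBSAMPLE-MFQ solves a system with $k\le n$ local agents and applies the resulting policy to random samples of the population. The stated gap is $\tilde O(1/\sqrt k)$ and the running time is $\tilde O(k^{3.5+2d|\mathcal A_l|})$ [1, Appendix G.1].

These large exponents could be artifacts of tabular methods. The model has a short description, its reward is linear in the empirical distribution, and its local agents affect each other only through the decisions taken. This leads to our question: *how much time does any algorithm need to reach a given optimality gap?*

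**Contributions.** We find the exact exponent throughout the range addressed by subsampling.

**Lower bound.** Under SETH, gap $\epsilon$ requires time $\min\{n,\epsilon^{-1/2}\}^{d-1-o(1)}$. For algorithms that are polynomial in the effective horizon, it suffices to assume that satisfiability of general circuits needs essentially exhaustive search. The proof turns the population into a write-once memory of almost $(d-1)\log_2 n$ bits, which is essentially all that the counts can hold. This is possible although a typical transition perturbs the counts by about $\sqrt n$.

**Matching algorithms.** Value iteration on compressed convex hulls attains gap $O(1/\sqrt k)$ with the optimal exponent, for arbitrary local action sets. The table suppresses factors polynomial in the model size and the horizon.

| Gap | Lower bound | Upper bound, known model |
|---|---|---|
| $O(1/\sqrt k)$, $k\le n$ | $k^{(d-1)/4-o(1)}$ | $k^{(d-1)/4+o(1)}$ |
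| $n^{-2}$ | $n^{d-1-o(1)}$ | $n^{d-1+o(1)}$ without local actions |

**Related work.** Mean-field approximations and their discretizations are studied in [3, 4, 5]. Subsampling has been extended to graphons and to Nash equilibria [6, 7]. We know of no earlier lower bound on the time exponent in this model.

*Hardness of planning.* Classical hardness results for partially observed and decentralized control let the number of states grow [8, 9]. Query lower bounds concern explicit transition tables or black-box dynamics [10, 11]. Neither kind gives an exponent for a succinct model with fixed $d$. The closest result in spirit is that dynamic programming for Subset Sum is optimal under SETH [12]. In our setting the stored numbers are noisy and can be read only through linear rewards.

*Techniques we build on.* Our reduction uses the interactive proof of Goldwasser, Kalai and Rothblum [13] in its streaming form [14]. It also uses potential-based rewards [15] and the quadratic scoring rule [16], which Azar and Micali applied to proof systems [17]. Our small-memory scoring rule is related to the approximation of $x^2$ by maxima and nonnegative combinations in [18]. It additionally makes an adaptive controller disclose the digits of $x$.

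Our algorithm combines $\alpha$-vectors [19] with polytope approximation [20], a connection made for deterministic control in [21]. Its speed comes from the approximate Minkowski sums of [22].

## 2 Preliminaries

**Notation.** Put $d=|\mathcal S_l|\ge2$, $m=d-1$ and $H=1/(1-\gamma)$. We treat $d$ as a constant. The norm $\|\cdot\|$ is Euclidean, and $F$ is the empirical distribution of the local states.

### 2.1 Problem formulation

We use the model of [1]. Given the current states and actions, all agents move independently:
$$s_g'\sim P_g(\cdot\mid s_g,a_g),\qquad s_i'\sim P_l(\cdot\mid s_i,s_g,a_i).$$
The stage reward is $r_g(s_g,a_g)+\frac1n\sum_i r_l(s_i,s_g,a_i)$, where $|r_g|,|r_l|\le1$. All state and action sets are finite. The optimal $\gamma$-discounted values are $V^*$ and $Q^*$.

An *instance* consists of these tables, the numbers $\gamma,n,\epsilon$, and an initial state $s$ given by $s_g$ and the counts. Let $L$ be its bit length plus $H$.

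**Definition 2.1 (Planner).** A planner outputs, with probability at least $2/3$, the global component of an action $a$ satisfying $Q^*(s,a)\ge V^*(s)-\epsilon$.

Suppose a learning algorithm returns an $\epsilon/10$-optimal policy with probability $3/4$. By Markov's inequality, drawing that policy's first action gives a planner. A generative model can be simulated from the tables, so lower bounds for planners apply to learners.

**Assumption 2.2 (SETH [23]).** There is no $\delta>0$ such that, for every fixed clause width, satisfiability of CNF formulas on $\ell$ variables has a bounded-error algorithm with time $O(2^{(1-\delta)\ell})$.

**Assumption 2.3 (Circuit-SETH; see [24]).** There is no $\delta>0$ such that, for every $c$, satisfiability of circuits with $\ell$ inputs and $\ell^c$ gates has such an algorithm.

Assumption 2.2 implies Assumption 2.3. Our lower bounds hold in whichever machine model the hypothesis is assumed. Our upper bounds count operations on the real RAM, as is usual in computational geometry.

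## 3 Approach: The Mean Field as a Memory

### 3.1 Overview of approach

Given a circuit, we build a system in which the global agent writes an assignment into the population and then proves that it satisfies the circuit. The global state is far too small to hold the assignment. Two obstacles arise.

**Writing.** Moving many agents creates noise. We move a geometrically decreasing fraction of them, so that each round can correct the noise of the previous one. The rewards charge exactly $\mathbb E\|X\|^2$ for producing the vector of fractions $X$.

**Reading.** The payment $2\langle X,Y\rangle-\|Y\|^2$ is affine in $X$. It would refund the charge precisely when the report $Y$ equals $X$. However, the global state cannot store $Y$ in order to square it. We replace the square by a randomized digit-by-digit computation, and show that a controller who sees every coin cannot exploit it.

### 3.2 Description of the hard system

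A *program* has $T$ rounds and a finite memory. In each round a controller, who sees the entire past, chooses a move. The round, memory and move determine three things:

- a payoff for each local state, which is averaged over the agents before they move;
- a transition kernel, applied independently to each agent;
- an independent random update of the memory.

Appendix C embeds programs into the model of Section 2.

Let $C$ be a circuit with $\ell$ inputs. Fix an integer $q\ge2$ and set
$$M=2^{\lceil \ell/(m(q-1))\rceil},\qquad h=M^{-q},\qquad N=M^{q+4}.$$
Assume $n\ge N$, and that $\ell$ is large enough for $M\ge256m^2$.

The local states are $0,1,\dots,m$, and all agents start in state $0$. The vector $X\in[0,1]^m$ lists the fractions in states $1,\dots,m$.

Each coordinate of a point $y\in G=\{0,h,\dots,1-h\}^m$ has $q$ digits in base $M$. Discard the leading digit of each coordinate. Let $\mathrm{bits}(y)$ be the first $\ell$ bits of what remains.

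**Phase 1: Write.** For $t=1,\dots,q+1$, put $\rho_t=M^{1-t}$. The controller chooses
$$v\in\{0,\tfrac1{8mM},\tfrac2{8mM},\dots,\tfrac1m\}^m.$$
Each agent keeps its state with probability $1-\rho_t$. Otherwise it moves to $j\ge1$ with probability $v_j$, and to $0$ with the remaining probability.

Let $e_1,\dots,e_m$ be the standard basis and $e_0=0$. For an agent that moves from $j$ to the random state $j'$, put $\sigma_t^2(j,v)=\mathbb E\|e_{j'}-\mathbb Ee_{j'}\|^2$. The payoff of state $j$ is $-\kappa_tc_t(j,v)$, where
$$\kappa_t=\prod_{i=t+1}^{q+1}(1-\rho_i)^2,\qquad c_t(j,v)=2\rho_t(1-\rho_t)\langle e_j,v\rangle+\rho_t^2\|v\|^2+\frac{\sigma_t^2(j,v)}n .$$
After this phase the agents never move again.

**Phase 2: Prove.** The controller acts as the prover in a protocol for the claim that $C$ accepts an input which has not yet been read (Lemma 4.7). The memory runs the verifier. There are no payoffs.

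**Phase 3: Read.** For each coordinate $j$, run the following procedure, with $x=X_j$ and $p_{q+1}=0$.

1. For $t=q,q-1,\dots,1$, the controller announces a digit $y_t\in\{0,\dots,M-1\}$ and receives $M^{-2t}p_{t+1}(1-p_{t+1})$. *Afterwards* a carry $b_t\sim\mathrm{Bernoulli}(p_{t+1})$ is drawn, and the memory replaces $p_{t+1}$ by $p_t=(y_t+b_t)/M$.
2. In one more round, the controller receives $2xp_1-p_1^2$. This is the average of $2p_1\mathbf 1\{s_i=j\}-p_1^2$ over the agents.

The procedure needs only $M+1$ memory values. Its *report* is $y=\sum_t y_tM^{-t}$, and the $m$ reports form $Y\in G$. The verifier reads $\mathrm{bits}(Y)$ as the digits arrive. A final round pays the bonus $\lambda=h^2/8$ if it accepts.

### 3.3 Description of the matching algorithm

Write $g$ for a global state. For $\beta\in\mathbb R^d$, define the backup
$$B_{g,a_g}(\beta)(x)=r_g(g,a_g)+\max_{a_l}\Big[r_l(x,g,a_l)+\gamma\sum_{x'}P_l(x'\mid x,g,a_l)\beta(x')\Big].\tag{1}$$
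For finite $A,A'\subset[-4H,4H]^d$, the routine $\mathrm{Sum}(A,A')$ returns $O((H/\delta)^{m/2})$ points. Their convex hull is within $\ell_\infty$ Hausdorff distance $\delta$ of $\mathrm{conv}(A+A')$ (Appendix D). We take $\delta=1/(16\sqrt k(|\mathcal S_g|+1))$.

**Algorithm 1 (HULL-VI: Planning).** Start from $K_g=\{0\}$ for all $g$. Repeat the following $1+\lceil H\ln(16\sqrt k)\rceil$ times.

1. For each $(g,a_g)$, set $J_{g,a_g}=\{0\}$. Then, for each $g'$, update $J_{g,a_g}\gets\mathrm{Sum}(J_{g,a_g},P_g(g'\mid g,a_g)K_{g'})$.
2. For each $g$, set $K_g\gets\mathrm{Sum}\big(\bigcup_{a_g}B_{g,a_g}(J_{g,a_g}),\{0\}\big)$.

**Algorithm 2 (HULL-VI: Execution).** At each step:

1. Let $\hat F$ be the empirical distribution of one uniform sample of $k$ agents, shared by everyone. If the counts are available, take $\hat F=F$.
2. Choose $a_g$ and $\beta\in J_{g,a_g}$ maximizing $\langle\hat F,B_{g,a_g}(\beta)\rangle$, with a fixed rule for ties.
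3. The global agent plays $a_g$. Agents in state $x$ play a fixed maximizer in (1).

## 4 Theoretical Guarantees and Analysis Approach

Our main result covers every relation between population size and accuracy.

**Theorem 4.1 (Lower bound).** Fix $d\ge2$ and $\eta\in(0,1)$. Let $n(N)\ge N$ and $0<\epsilon(N)\le N^{-2}$ be computable in time $\mathrm{polylog}\,N$. Consider instances with $d$ local states, one local action, $n=n(N)$ and $\epsilon=\epsilon(N)$.

1. Under Circuit-SETH, no planner solves them in time $N^{d-1-\eta}\,\mathrm{poly}(L)$.
2. Under SETH, the same holds for each fixed rational $\gamma\in(0,1)$.

In particular, no planner runs in time $\min\{n,\epsilon^{-1/2}\}^{d-1-\eta}\,\mathrm{poly}(L)$.

**Theorem 4.2 (Upper bound).** Fix $d\ge2$ and $\eta>0$. For every system and every $k\le n$, the HULL-VI policy $\pi$ satisfies
$$V^*(s)-V^\pi(s)\le7H^2\sqrt{d/k}\qquad\text{for all }s.$$
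Planning takes time $k^{(d-1)/4+\eta}\,\mathrm{poly}(L)$, as does each decision given $\hat F$. If the kernels are unknown, $k\,\mathrm{poly}(L)\log(2/p)$ generative samples give the same guarantee with probability $1-p$.

**Corollary 4.3 (The optimal exponent).** Assume SETH and a known model. Consider the exponents $c$ for which gap $(H\log(kL))^{O(1)}/\sqrt k$ is attainable for all $k\le n$ in time $k^c\,\mathrm{poly}(L)$, including the first decision. Their infimum is $(d-1)/4$.

The other end of Theorem 4.1 is also tight.

**Proposition 4.4.** If $|\mathcal A_l|=1$, then for every $\epsilon>0$ an $\epsilon$-optimal policy can be computed with $n^{d-1}\,\mathrm{poly}(L)$ arithmetic operations.

Theorem 4.1 rests on one lemma for each phase.

**Lemma 4.5 (Writing).** Under every strategy, Phase 1 has expected payoff $-\mathbb E\|X\|^2$, where $X$ is the final vector. For every $z\in[\frac1{4m},\frac3{4m}]^m$, some strategy achieves $\|X-z\|_\infty\le h/(4mM)$ with probability at least $1-1/M$.

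**Lemma 4.6 (Reading).** For every $x\in[0,1]$ and every adaptive strategy, the total payoff $R$ of one reading procedure satisfies
$$x^2-\tfrac32\mathbb E(y-x)^2\ \le\ \mathbb ER\ \le\ x^2-\tfrac12\mathbb E(y-x)^2.$$

**Lemma 4.7 (Proving; [13, 14]).** Let $C$ have fan-in two, size $S\ge\ell$ and depth $D$. There is a public-coin protocol with $O(D\log S)$ rounds and the following properties.

- Each message and the verifier's memory have $O(\log^2S)$ bits. The memory is visible to the prover, and each update takes time $\mathrm{poly}(S)$.
- The verifier reads the input $u$ only after the interaction, in one deterministic pass in any prescribed order.
- If $C(u)=1$, some prover is always accepted. If $C(u)=0$, every prover is accepted with probability at most $1/2$. Here $u$ is fixed before the interaction.

**Remark 4.8.** The reduction is deterministic. A deterministic word-RAM planner beating Theorem 4.1(1) would therefore prove $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$, by Williams's theorem that circuit satisfiability in time $2^\ell/\ell^{\omega(1)}$ for all polynomial sizes implies this separation [25].

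**Remark 4.9.** The linear growth in $d$ of the exponent in [1] is necessary, while the factor $|\mathcal A_l|$ is not. With unknown kernels, HULL-VI takes time $k^{\max\{1,(d-1)/4\}+o(1)}$, which remains optimal for $d\ge5$.

**Remark 4.10.** HULL-VI shares one sample among the agents, whereas SUBSAMPLE-MFQ draws one for each agent. Our proofs do not use the analysis of [1]. The lower bound allows full observation, so it applies to both designs.

## 5 Conclusion and Future Works

Under SETH, planning to gap $O(1/\sqrt k)$ costs $k^{(d-1)/4\pm o(1)}$. Planning to gap $n^{-2}$ costs essentially at least as much as listing all count vectors. Linear rewards and independent transitions already force both costs.

**Limitations and future work.** The lower bounds are conditional. The hard systems depend on $n$, and their description length is an arbitrarily small power of $N$, so we make no claim about a single fixed system. We have no matching algorithm for $n^{-2}\ll\epsilon\ll n^{-1/2}$, or for $\epsilon\le n^{-2}$ with local actions. Proposition 4.4 counts arithmetic operations rather than bit operations.

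---

**Outline of the appendices.**

- Appendix A proves the writing and reading lemmas.
- Appendix B recalls the protocol of Lemma 4.7.
- Appendix C proves the lower bound.
- Appendix D proves the upper bounds and Corollary 4.3.

## A Writing to and Reading from the Population

**Proof of Lemma 4.5.** Let $X_t=\frac1n\sum_ie_{s_i}$ after round $t$. Given the past and $v$, the mean of $X_t$ is $(1-\rho_t)X_{t-1}+\rho_tv$. By independence, its total variance is $n^{-2}\sum_i\sigma_t^2(s_i,v)$, where the $s_i$ are the states before the round. Hence
$$\mathbb E\big[\|X_t\|^2\mid\text{past},v\big]=(1-\rho_t)^2\|X_{t-1}\|^2+\frac1n\sum_ic_t(s_i,v).$$
Since $\kappa_{t-1}=(1-\rho_t)^2\kappa_t$, round $t$ has expected payoff
$$\kappa_{t-1}\mathbb E\|X_{t-1}\|^2-\kappa_t\mathbb E\|X_t\|^2.$$
The sum telescopes, with $\kappa_0=0$ and $\kappa_{q+1}=1$. This proves the first claim.

For the second, call round $t$ *good* if $\|X_t-z\|_\infty\le M^{-t}/(4m)$. Suppose all earlier rounds were good, and put
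$$v^\circ=z-\frac{1-\rho_t}{\rho_t}(X_{t-1}-z).$$
For $t=1$ we have $v^\circ=z$, and for $t>1$ we have $\|v^\circ-z\|_\infty\le1/(4m)$. Thus $v^\circ\in[0,1/m]^m$.

Playing $v^\circ$ would make the conditional mean of $X_t$ equal to $z$. The controller plays the nearest allowed vector, which changes each coordinate of this mean by at most $\rho_t/(8mM)=M^{-t}/(8m)$.

We have $\sigma_t^2(j,v)\le\mathbb E\|e_{j'}-e_j\|^2\le2\rho_t$. By Chebyshev's inequality, round $t$ fails to be good with probability at most
$$\frac{2\rho_t}{n}(8mM^t)^2=\frac{128m^2M^{t+1}}n .$$
Summing over $t\le q+1$ gives at most $256m^2M^{q+2}/n\le1/M$. Goodness of round $q+1$ is the claimed bound. ∎

**Proof of Lemma 4.6.** Put $\zeta_t=M^{-t}(b_t-p_{t+1})$ and $\zeta=\sum_t\zeta_t$. The update rule gives
$$M^{1-t}p_t=M^{-t}y_t+\zeta_t+M^{-t}p_{t+1},$$
so $p_1=y+\zeta$.

In the order in which they are drawn, the $\zeta_t$ are martingale differences. Their conditional variances are exactly the payments in step 1, which therefore have total expectation $\mathbb E\zeta^2$. It follows that
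$$\mathbb ER=\mathbb E\zeta^2+x^2-\mathbb E(y+\zeta-x)^2=x^2-\mathbb E(y-x)^2-2\mathbb E[\zeta(y-x)].\tag{2}$$
The last term measures what the controller gains by adapting to the carries. We now bound it.

Before $b_t$ is drawn, the digits $y_t,\dots,y_q$ are already fixed. They confine the eventual report to the lattice
$$\Lambda_t=\sum_{i\ge t}y_iM^{-i}+M^{1-t}\mathbb Z.$$
Let $w_t$ be the point of $\Lambda_t$ nearest to $x$, with a fixed rule for ties. It is determined before $b_t$, so
$$\mathbb E[\zeta_t(y-x)]=\mathbb E[\zeta_t(y-w_t)].$$
If $y\ne w_t$, then $M^{1-t}\le|y-w_t|\le2|y-x|$. Using $|\zeta_t|\le M^{-t}$, on every trajectory we get
$$\sum_t|\zeta_t|\,|y-w_t|\ \le\ 2|y-x|\sum_{t:\ M^{-t}\le2|y-x|/M}M^{-t}\ \le\ \frac8M(y-x)^2 .$$
So the last term of (2) has absolute value at most $\frac{16}M\mathbb E(y-x)^2$. Since $M\ge32$, the lemma follows. ∎

## B The Verification Protocol

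We recall the protocol of [13, 14] in order to check that it needs no hidden memory.

**Proof of Lemma 4.7.** Insert copy gates so that $C$ has layers $0,\dots,D$, with the inputs in layer $0$. Label the gates of each layer by strings in $\{0,1\}^w$, where $w=O(\log S)$. Unused labels have value zero. Take a prime field $\mathbb F$ with $10wD\le|\mathbb F|\le20wD$.

Let $\chi_z$ be the multilinear extension of the indicator of label $z$. Let $f_i$ be the multilinear extension of the values in layer $i$ on input $u$. Suppose gate $z$ applies the bilinear polynomial $G_z$ to gates $a(z)$ and $b(z)$. Then
$$f_i(\omega)=\sum_{a,b\in\{0,1\}^w}\ \sum_{z\text{ in layer }i}\chi_z(\omega)\,\chi_{a(z)}(a)\,\chi_{b(z)}(b)\,G_z\big(f_{i-1}(a),f_{i-1}(b)\big).$$
The inner sum has degree at most two in each variable of $(a,b)$.

The verifier starts from the claim that $f_D$ equals $1$ at the output label. It reduces a claim about $f_i(\omega)$ to one about $f_{i-1}$ in two stages.

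1. It runs $2w$ rounds of sum-check. In each, the prover sends a quadratic for the next variable, and the verifier checks that its values at $0$ and $1$ add up to the current claim. The verifier then sets that variable to a uniform field element. The value of the quadratic there is the new claim.
2. With $a,b\in\mathbb F^w$ now fixed, the prover sends a polynomial of degree at most $w$, purporting to be $t\mapsto f_{i-1}(a+t(b-a))$. The verifier uses its values at $0$ and $1$ to check the inner sum against the current claim. It then draws a uniform $t$ to obtain the next claim.

Finally, the verifier checks the claim about $f_0(\omega)=\sum_zu_z\chi_z(\omega)$ by accumulating this sum in one pass. It stores $O(w)$ field elements and a flag recording any failed check. Every coin is drawn after the message it tests.

Honest messages pass all checks. If the current claim is false, any message that passes its check differs from the true polynomial. The two agree at the random point with probability at most their degree divided by $|\mathbb F|$. The total error is therefore at most $D(4w+w)/|\mathbb F|\le1/2$. ∎

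## C Proof of the Lower Bound

**Lemma C.1.** The optimal expected payoff of the program is at least $15\lambda/16$ if $C$ is satisfiable, and at most $\lambda/2$ otherwise.

*Proof.* Apply Lemma 4.6 to each coordinate, conditionally on the preceding history, and add Lemma 4.5. The terms $\mathbb E\|X\|^2$ cancel. The expected payoff $\Pi$ of any strategy therefore satisfies
$$\lambda\Pr[\text{accept}]-\tfrac32\mathbb E\|Y-X\|^2\ \le\ \Pi\ \le\ \lambda\Pr[\text{accept}]-\tfrac12\mathbb E\|Y-X\|^2.\tag{3}$$
Let $Y^*$ be the point of $G$ nearest to $X$, with a fixed rule for ties. It is determined before Phase 2.

Suppose $C$ is unsatisfiable. If $Y\ne Y^*$, then $\|Y-X\|\ge h/2$, so $\frac12\|Y-X\|^2\ge\lambda$. By (3),
$$\Pi\le\lambda\Pr[\text{accept and }Y=Y^*].$$
Condition on Phase 1 and apply Lemma 4.7 to the input $\mathrm{bits}(Y^*)$. The probability is at most $1/2$.

Suppose $C(u)=1$. Choose $z\in G$ with $\mathrm{bits}(z)=u$ and every leading digit equal to $\lfloor M/(2m)\rfloor$. Each coordinate is within $1/M$ of $1/(2m)$, so Lemma 4.5 applies. The controller steers toward $z$, acts as the honest prover for $u$, and reports $Y^*$.

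If steering succeeds, then $Y^*=z$, the verifier accepts, and $\|Y-X\|^2\le h^2/(16mM^2)$. Otherwise $\|Y-X\|^2\le mh^2$. By (3),
$$\Pi\ \ge\ \lambda\Big(1-\frac1M\Big)-\frac32\Big(\frac{h^2}{16mM^2}+\frac{mh^2}M\Big)\ \ge\ \lambda-\frac{2mh^2}M\ \ge\ \frac{15}{16}\lambda.\qquad∎$$

**Proof of Theorem 4.1.** Let $C$ have at most $\ell^c$ gates, and take $n=n(N)$ and $\epsilon=\epsilon(N)$. We may assume that $\ell$ is large in terms of all the constants.

*Step 1: Embedding the program.* The program has $T=O(D\log\ell+mq)$ rounds, and its payoffs lie in $[-3,3]$. Round $t$ occupies two time steps.

- At time $2t-1$, the global state holds the round number and the memory. The global action is the move, which is appended to the global state. The agents stay put and the reward is zero. Illegal moves are treated as a default move.
- At time $2t$, the global state determines the local kernel and the law of the next memory value. The local reward is $\gamma^{2T-2t}/3$ times the program's payoff.

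After round $T$, the system enters an absorbing state with zero reward. This is a system of the form in Section 2.1 with one local action. Its discounted reward is $\theta=\gamma^{2T}/3$ times the program's payoff.

At time $0$, a special action `quit` earns $\frac34\theta\lambda$ and leads to the absorbing state. Every other action starts the program.

*Step 2: The first action decides satisfiability.* By Lemma C.1, quitting is strictly best when $C$ is unsatisfiable and strictly suboptimal when $C$ is satisfiable. In both cases the margin is at least
$$\tfrac3{16}\theta\lambda=\gamma^{2T}h^2/128.$$
This exceeds $N^{-2}=h^2M^{-8}$ whenever $\gamma^{2T}>128M^{-8}$.

For part 1, choose $\gamma=1-1/(2T)$, so that $\gamma^{2T}\ge1/4$. For part 2, a CNF of fixed width has a circuit of polynomial size and depth $O(\log\ell)$. Then $T=O(\log^2\ell)$ while $M=2^{\Omega(\ell)}$, so the condition holds for any fixed $\gamma$. In either case a planner decides satisfiability with probability at least $2/3$.

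*Step 3: Running time.* The program has $(M+1)2^{O(\log^2\ell)}\le M^2$ memory values. There are at most $M^d$ global actions, and hence at most $M^{d+4}$ global states. Each table entry is rational and computable in time $\mathrm{poly}(\ell)$. So both $L$ and the construction time are at most $M^{3d+9}$. This exponent depends on neither $q$ nor $c$.

Suppose a planner runs in time $O(N^{m-\eta}L^{c'})$, where $c'\ge1$. Then satisfiability is decided in time
$$O\big(M^{(q+4)(m-\eta)+(3d+9)c'}\big),\qquad\text{where } M\le2\cdot2^{\ell/(m(q-1))}.$$
For a large enough $q$, depending only on $d$, $\eta$ and $c'$, this is $O(2^{(1-\eta/(2m))\ell})$. The saving is independent of $c$ and of the clause width. This contradicts the respective hypothesis. ∎

## D Proofs of the Upper Bounds

### D.1 Comparing with the mean-field problem

A *decision* $a=(a_g,\phi)$ consists of a global action and a map $\phi:\mathcal S_l\to\mathcal A_l$. In global state $g$ it induces a reward vector $r^{g,a}\in[-2,2]^d$ and a stochastic matrix $P^{g,a}$. For distributions $\mu$ on $\mathcal S_l$, define
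$$Q_W(g,\mu,a)=\langle\mu,r^{g,a}\rangle+\gamma\sum_{g'}P_g(g'\mid g,a_g)W(g',\mu P^{g,a}),\qquad\mathcal TW=\max_aQ_W.$$
Let $U$ be the fixed point of the $\gamma$-contraction $\mathcal T$, and put $Q=Q_U$.

Write $h_K(\mu)=\max_{\beta\in K}\langle\mu,\beta\rangle$. Suppose $W(g,\cdot)=h_{K_g}$ for all $g$. Since $\mu\ge0$, we can optimize $\phi$ one state at a time, which gives
$$\mathcal TW(g,\mu)=\max_{a_g}\ \max_{\beta\in\sum_{g'}P_g(g'\mid g,a_g)K_{g'}}\langle\mu,B_{g,a_g}(\beta)\rangle.\tag{4}$$
By (4), every iterate $\mathcal T^t0$ is a maximum of linear functions with coefficients in $[-2H,2H]$. Hence $U(g,\cdot)$ is convex, bounded by $2H$, and $2H$-Lipschitz in $\ell_1$. The function $Q(g,\cdot,a)$ is also $2H$-Lipschitz, because $2+2\gamma H=2H$.

**Lemma D.1.** $V^*(s)\le U(s_g,F)+2H^2\sqrt{d/n}$.

*Proof.* Fix any joint action, with stage reward $r$. Let $F'$ be the next empirical distribution and $\nu=\mathbb EF'$. Independence and Cauchy–Schwarz give $\mathbb E\|F'-\nu\|_1\le\sqrt{d/n}$.

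For each occupied state $x$, let $\phi(x)$ be the action of a uniformly random agent in that state. Define $\phi$ arbitrarily elsewhere. Then $r=\mathbb E_\phi\langle F,r^{g,a}\rangle$ and $\nu=\mathbb E_\phi FP^{g,a}$. By convexity,
$$r+\gamma\mathbb EU(g',\nu)\le\mathbb E_\phi Q(g,F,a)\le U(g,F).$$
Replacing $\nu$ by $F'$ adds at most $2H\sqrt{d/n}$. Summing this discounted error over time proves the claim. ∎

**Lemma D.2.** Suppose $\|\tilde Q-Q\|_\infty\le H/(2\sqrt k)$. A policy that plays a maximizer of $\tilde Q(g,\hat F,\cdot)$ has gap at most $7H^2\sqrt{d/k}$.

*Proof.* For the chosen decision $a$, we have $\mathbb E[F'\mid a]=FP^{g,a}$, and $F'$ is conditionally independent of $g'$. Jensen's inequality and the Lipschitz bounds give
$$r+\gamma\mathbb E[U(g',F')\mid a]\ \ge\ Q(g,F,a)\ \ge\ U(g,F)-\frac H{\sqrt k}-4H\|\hat F-F\|_1.$$
Sampling without replacement gives $\operatorname{Var}\hat F(x)\le F(x)/k$, so $\mathbb E\|\hat F-F\|_1\le\sqrt{d/k}$. Summing over time yields $V^\pi\ge U-5H^2\sqrt{d/k}$. Now apply Lemma D.1 and $k\le n$. ∎

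### D.2 Bounding the compression error

We use the following result.

**Theorem D.3 ([22, Theorem 2]).** Fix $d$ and $\alpha>0$. Let $Z\subset\mathbb R^d$ be the Minkowski sum of two full-dimensional polytopes, each given by at most $P$ points. For $\tau\in(0,1/2)$, one can compute $O(\tau^{-(d-1)/2})$ points whose convex hull contains $Z$ and lies in $Z+\frac\tau2(Z-Z)$. The time is $O(P\log(1/\tau)+\tau^{-(d-1)/2-\alpha})$.

To implement $\mathrm{Sum}$, add a simplex contained in $[0,\delta/4]^d$ to each input so that it is full-dimensional. Then apply Theorem D.3 with $\tau=\delta/(17H)$.

**Proof of Theorem 4.2.** Put $\delta_1=(|\mathcal S_g|+1)\delta=1/(16\sqrt k)$. If all $K_g$ lie in $[-R,R]^d$, one iteration replaces $R$ by at most $2+\gamma R+\delta_1$. So the $K_g$ stay in $[-3H,3H]^d$, and all inputs of $\mathrm{Sum}$ stay in $[-4H,4H]^d$.

Let $W_t(g,\cdot)=h_{K_g}$ after $t$ iterations. By (4), $\|W_{t+1}-\mathcal TW_t\|_\infty\le\delta_1$. Therefore
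$$\|W_t-U\|_\infty\le2H\gamma^t+H\delta_1.$$
Algorithm 2 maximizes
$$\tilde Q(g,\mu,a)=\langle\mu,r^{g,a}\rangle+\gamma h_{J_{g,a_g}}(\mu P^{g,a}).$$
The final sets $J_{g,a_g}$ come from an iterate with $\gamma^t\le\delta_1$. Thus
$$\|\tilde Q-Q\|_\infty\le(3H+1)\delta_1\le H/(4\sqrt k),$$
and Lemma D.2 gives the gap.

Algorithm 1 makes $\mathrm{poly}(L)$ calls to $\mathrm{Sum}$, on sets of size $k^{m/4}\,\mathrm{poly}(L)$. A decision scans the sets $J_{g,a_g}$ once. Theorem D.3 now gives the running time.

If the kernels are unknown, estimate each row to $\ell_1$ error $\delta_2=1/(16H\sqrt k)$. By Hoeffding's inequality and a union bound over rows and subsets of next states, $k\,\mathrm{poly}(L)\log(2/p)$ samples suffice with probability $1-p$.

Since $U$ is bounded by $2H$ and $2H$-Lipschitz, replacing the kernels changes $Q_U$ by at most $4H\delta_2$. By contraction, the optimal mean-field $Q$-function changes by at most $4H^2\delta_2=H/(4\sqrt k)$. The total error is at most $H/(2\sqrt k)$, so Lemma D.2 still applies. ∎

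**Proof of Corollary 4.3.** Theorem 4.2 gives the upper bound. For the lower bound, use Theorem 4.1 with $n(N)=N^5$ and $\epsilon(N)=N^{-2}$. On the hard instances, $H$ and $\log L$ are at most $\mathrm{polylog}\,N$. So some $k=N^4\,\mathrm{polylog}\,N\le n$ makes the gap at most $\epsilon/10$. This yields a planner with time $N^{4c}\,\mathrm{poly}(L)$ on those instances, which forces $4c\ge d-1$. ∎

### D.3 Value iteration on counts

**Proof of Proposition 4.4.** Run $O(H\log(2+H/\epsilon))$ steps of value iteration on count vectors and take the greedy policy. The only costly operation is the following. Given a symmetric function $V$ on $\mathcal S_l^n$ and a stochastic matrix $P$, compute $V'(s)=\mathbb EV(s')$, where each agent moves independently by $P$.

Define the homogeneous polynomial
$$\Phi_V(z)=\sum_{s\in\mathcal S_l^n}V(s)\prod_iz_{s_i}.$$
Its $O(n^{d-1})$ coefficients are the values of $V$ times multinomial coefficients. Expanding the product shows that $\Phi_{V'}(z)=\Phi_V(zP)$.

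Gaussian elimination writes $P$ as a product of $O(d^2)$ diagonal matrices, transpositions and shears. The first two kinds only rescale or permute coefficients.

Consider a shear $z_1\mapsto z_1+cz_2$. For each of the $O(n^{d-2})$ choices of the other exponents, it acts as a Taylor shift of a univariate polynomial of degree at most $n$. Each shift reduces to one polynomial multiplication [26] and costs $n\,\mathrm{polylog}\,n$ arithmetic operations. Since $\log n\le L$, the total is $n^{d-1}\,\mathrm{poly}(L)$. ∎
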